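# Posterior Collapse as a Phase Transition of First, Second or Infinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zhang and Chen found, from the second variation of the evidence lower bound, that the collapsed solution of a deep Gaussian variational autoencoder becomes stable when the decoder variance passes the top eigenvalue $\lambda$ of the data covariance. They left the order of the transition open. We determine the exact nonlinear stability threshold for every data distribution of finite variance. It is $\max(\lambda,\tau)$, where $\tau$ is the Gaussian width of the tail of the data. We then compute the next term of the optimal rate–distortion curve of the model and show that transitions of three different orders occur. When $\tau<\lambda$, skewness along the leading principal component makes the optimal KL divergence jump. Without skewness, an explicit combination of third and fourth moments either forces a jump or fixes the slope of a continuous onset. For centered Gaussian mixtures with $\tau>\lambda$, the transition is at $\tau$ and has infinite order: at relative distance $\delta$ below it, the optimal KL divergence is $\delta^{(3/2+o(1))/\delta}$.

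**Keywords:** variational autoencoders, posterior collapse, phase transition, essential singularity

## 1. Introduction

A variational autoencoder (VAE) is trained by maximizing the evidence lower bound (ELBO), a reconstruction term minus a Kullback–Leibler (KL) penalty [2]. When the penalty dominates, the encoder returns the prior for every input. This failure is called posterior collapse [3].

Li et al. [1] studied collapse as a phase transition in the decoder variance $\sigma'^2$. Their criterion says that the collapsed solution is stable when $\sigma'^2>\lambda$, whatever the architecture. Its derivation treats the whitened data as Gaussian and examines the second variation of the ELBO. The order of the transition is posed there as a problem for future work.

A second variation leaves two questions unanswered. It does not control an encoder that moves a very small fraction of the data far from the prior, although such an encoder can have arbitrarily small KL cost. It also degenerates at the threshold, which is where the order is decided. We address both questions, optimizing over all measurable mean and variance functions in any latent dimension.

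Our contributions are the following.

1. We prove that the nonlinear stability threshold is exactly $\max(\lambda,\tau)$, for all data of finite variance (Theorem 1).
2. We find the first correction to the optimal rate–distortion curve at small rate $R$. It has order $R^{3/2}$, $R^2$ or $R\log\log(1/R)/\log(1/R)$, with explicit coefficients (Theorem 2).
3. We give conditions for a transition of first, second or infinite order, with exact asymptotics in the second-order case and for Gaussian mixtures in the infinite-order case (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results and gives examples. Sections 5 and 6 discuss their use and their limits. The proofs are in the appendices.

## 2. Related works

**Spectral criteria.** For linear VAEs, collapse is governed by the covariance spectrum [4,5,6]. Nonlinear decoders can create collapsed local optima [7]. Doutsas and Figliuzzi [8] extend the criterion of [1] to other latent families and likelihoods, for affine decoders and uniformly small encoder perturbations. Their analysis is also of second order. Li [9] shows that higher-order correlations can move the thresholds at which individual latent coordinates collapse.

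**Order of the transition.** Kalinin [10] studies VAEs trained on finitely many prototypes. He derives a Landau expansion with continuous onset for two equally likely prototypes, and computes a metastable window when one prototype is rare. Our results concern general distributions and bound all encoders.

**Rate–distortion theory.** The ELBO is a rate–distortion Lagrangian [11]. For unrestricted channels, Rose [12] distinguished the splitting of a reconstruction point from the growth of a new, distant one. The zero-rate slope of that problem is given by the optimal sub-Gaussian variance proxy. See Zou et al. [13] for bounded scalar sources and Wang and Gündüz [14] for Gaussian mixtures. Zou et al. also show that skewness separates this slope from the splitting threshold. Distinctive subsets of the data play a similar role in the information bottleneck [15].

Unrestricted channels can be time-shared, so their zero-rate slope is also their global threshold. Gaussian encoders are not closed under time-sharing, and their zero-rate slope turns out to be a different quantity.

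We borrow three ideas: the Hermite basis from [1], the exponential-moment test for global optimality from rate–distortion theory (see [13]), and a code whose threshold recedes into the tail from Marco and Neuhoff [16].

## 3. The evidence lower bound at a given rate

Let $X\in\mathbb R^N$ be the data, centered so that $\mathbb EX=0$. Its covariance $\Sigma\neq0$ is finite and has largest eigenvalue $\lambda$. Fix any $n\ge1$ and the prior $\gamma=\mathcal N(0,I_n)$.

An encoder is a measurable map $x\mapsto q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$. A decoder is $\mathcal N(f(z),sI_N)$, with $f$ measurable and $s=\sigma'^2$. Given $X$, draw $Z\sim q_X$, and put

$$
R(q)=\mathbb E\,D_{\rm KL}(q_X\|\gamma),\qquad D(q,f)=\mathbb E\big[2\langle X,f(Z)\rangle-|f(Z)|^2\big].
$$

We call $R(q)$ the rate. Let $\mathcal L$ be the expected ELBO, and $\mathcal L_0$ its value at the collapsed solution $q_x\equiv\gamma$, $f\equiv0$. Then

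$$
\mathcal L(q,f)-\mathcal L_0=\frac{D(q,f)}{2s}-R(q). \tag{1}
$$

The best decoder is $f(z)=\mathbb E[X\mid Z=z]$. Define

$$
G(q)=\max_fD(q,f)=\mathbb E\big|\mathbb E[X\mid Z]\big|^2,\qquad \Gamma(R)=\sup_{R(q)\le R}G(q)\le\operatorname{tr}\Sigma .
$$

Thus $\Gamma(R)$ is the largest variance that the model can explain at rate $R$.

Collapse is **stable** at $s$ if $\mathcal L(q,f)<\mathcal L_0$ for every $f$ whenever $R(q)>0$ is small enough. It is **unstable** if models of arbitrarily small rate have $\mathcal L>\mathcal L_0$.

The optimal gain over collapse and the transition point are

$$
F(s)=\sup_{q,f}(\mathcal L-\mathcal L_0)=\sup_{R\ge0}\Big[\frac{\Gamma(R)}{2s}-R\Big],\qquad s_c=\sup_{R>0}\frac{\Gamma(R)}{2R}.
$$

So $F(s)>0$ exactly when $s<s_c$. As in [1], the order parameter is the KL term. Let $K(s)$ be any limit point of $R(q)$ along a maximizing sequence. Evaluating that sequence at another variance $s'$ gives

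$$
s'F(s')\ge sF(s)+(s-s')K(s). \tag{2}
$$

Hence $K$ is nonincreasing and vanishes for $s>s_c$. If $s<s_c<\infty$, then

$$
0<F(s)\le(s_c/s-1)K(s). \tag{3}
$$

The **jump** of the transition is $\Delta=\lim_{s\uparrow s_c}K(s)$.

## 4. The collapse transition and its order

### Criterion

Define

$$
\tau=\inf\{v>0:\ \mathbb Ee^{|X|^2/2v}<\infty\}\in[0,\infty],\qquad s_*=\max(\lambda,\tau).
$$

Bounded data have $\tau=0$ and Gaussian data have $\tau=\lambda$. A finite Gaussian mixture $\sum_i\pi_i\mathcal N(m_i,\Sigma_i)$, with all $\pi_i>0$, has $\tau=\max_i\lambda_{\max}(\Sigma_i)$.

**Theorem 1.** *For all data of finite variance and all $n\ge1$,*

$$
\limsup_{R\downarrow0}\frac{\Gamma(R)}{2R}=s_* .
$$

*In particular, collapse is stable for $s>s_*$ and unstable for $s<s_*$.*

The criterion of [1] therefore gives the nonlinear stability threshold if and only if $\tau\le\lambda$. The same threshold is obtained if closeness to collapse is measured in $L^2$ instead of by the rate (Appendix C).

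### Expansion near the collapsed solution

Let $\Lambda(t)=\log\mathbb Ee^{\langle t,X\rangle}$. We use the tail condition

$$
s_*<\infty\quad\text{and}\quad\sup_t\big[\Lambda(t)-\tfrac12s_*|t|^2\big]<\infty. \tag{T}
$$

It holds whenever $\tau<\lambda$, because $\langle t,x\rangle\le\lambda|t|^2/2+|x|^2/2\lambda$. For a finite Gaussian mixture with $\tau\ge\lambda$, it holds exactly when $m_i\perp\ker(\tau I-\Sigma_i)$ for every $i$.

Let $Y\in\mathbb R^d$ be the coordinates of $X/\sqrt\lambda$ in an orthonormal basis of the top eigenspace, and put

$$
\kappa_3=\max_{|e|=1}\mathbb E\langle e,Y\rangle^3\ge0 .
$$

When $d=1$, also put

$$
\kappa_4=\mathbb EY^4-3,\quad\chi=\mathbb E[Y^2X],\quad A=\chi^\top(\lambda I-\Sigma)^+\chi,\quad A'=|\chi|^2/\lambda,
$$

where $+$ denotes the pseudoinverse.

**Theorem 2.** *Assume (T). The following hold as $R\downarrow0$.*

*(a) If $\tau\le\lambda$, then*

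$$
\frac{\Gamma(R)}{2\lambda}=R+\frac43\kappa_3R^{3/2}+O(R^2).
$$

*(b) If $\tau\le\lambda$ and $\kappa_3=0$, then*

$$
\frac{\Gamma(R)}{2\lambda}=R+\omega R^2+o(R^2).
$$

*The constant $\omega$, given by (A.7), depends only on $n$ and on moments of $X$ of order at most four. If $d=1$, then for every $n$,*

$$
\omega=A-1+\max\{0,\ 2\kappa_4+3A+3A'-3\}. \tag{4}
$$

*(c) If $\tau>\lambda$ and $h=\log(1/R)$, then*

$$
\frac{\Gamma(R)}{2\tau}\le R\Big[1-(1-o(1))\frac{\log h}{h}\Big].
$$

*If $X$ is moreover a finite Gaussian mixture, then*

$$
\frac{\Gamma(R)}{2\tau}=R\Big[1-\Big(\frac32+o(1)\Big)\frac{\log h}{h}\Big].
$$

In the second variation of [1], perturbations of the encoder mean and of the encoder variance lose stability together. Theorem 2 separates them. The coefficient in (a) is attained by storing information in the variance. In (4), the mean attains the first entry of the maximum and the variance attains the second.

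### Order of the transition

Continuity of the transition is a global property. A sufficient condition for it will be

$$
\begin{gathered}s_*<\infty\ \text{ and }\ \Lambda(t)\le\tfrac12s_*|t|^2\ \text{ for all }t,\\ \text{and either the inequality is strict for }t\ne0\text{ or }X\text{ has a density.}\end{gathered} \tag{S}
$$

Clearly (S) implies (T).

**Theorem 3.** *Let $s_*<\infty$. Then $s_*\le s_c<\infty$, and the following hold.*

*(a) **First order.** If $s_c>s_*$, then $\Delta>0$. This happens in each of these cases:*

- *(T) holds, $\tau\le\lambda$ and $\kappa_3>0$;*
- *(T) holds, $\tau\le\lambda$, $\kappa_3=0$ and $\omega>0$;*
- *$X$ is a finite Gaussian mixture that violates (T).*

*In (b) and (c), assume (T) and $\Delta=0$, so that $s_c=s_*$, and let $\delta=s_*/s-1\downarrow0$.*

*(b) **Second order.** If $\tau\le\lambda$, then $\kappa_3=0$ and $\omega\le0$. If $\omega<0$, then*

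$$
K(s)\sim\frac{\delta}{2|\omega|},\qquad F(s)\sim\frac{\delta^2}{4|\omega|}.
$$

*(c) **Infinite order.** If $\tau>\lambda$, then $F(s)$ and $K(s)$ are positive and at most $\delta^{(1-o(1))/\delta}$. For a finite Gaussian mixture,*

$$
\log K(s)\sim\log F(s)\sim-\frac{3}{2\delta}\log\frac1\delta .
$$

*(d) Condition (S) implies $s_c=s_*$ and $\Delta=0$. If also $\tau\le\lambda$ and $d=1$, then $\omega=A-1\le-1/3$.*

### Examples

**Gaussian data.** A nondegenerate Gaussian satisfies (S). For $d=1$ we get $\omega=-1$ and $K\sim\delta/2$, in agreement with the linear model.

**Finite datasets.** Here $\tau=0$, so the stability threshold is $\lambda$. If the leading principal component has nonzero third moment, the transition is nevertheless of first order and occurs at some $s_c>\lambda$.

**Symmetric bounded scalar data.** Here $\omega=-1+\max\{0,2\kappa_4-3\}$. Excess kurtosis above $2$ forces a jump. Two equally likely points give $\omega=-1$, matching the expansion in [10].

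**Curved data.** Let $Y$ be uniform on $[-\sqrt3,\sqrt3]$ and $X=(Y,\varepsilon(Y^2-1))$. The inequality $\sinh x/x<e^{x^2/6}$ for $x\neq0$, together with $\kappa_4<0$, gives $\log\mathbb Ee^{t_1Y}\le t_1^2/2-c\min(t_1^4,1)$ for some $c>0$. Hoeffding's lemma under the law tilted by $t_1Y$ then gives

$$
\Lambda(t)\le\tfrac12t_1^2-c\min(t_1^4,1)+C\varepsilon|t_2|\min(t_1^2,1)+\tfrac98\varepsilon^2t_2^2 .
$$

So (S) holds for small $\varepsilon>0$, and $K\sim\delta/(2-2A)$ with $A=16\varepsilon^2/(25-20\varepsilon^2)$. The slope is not determined by the covariance.

**Centered mixtures.** Suppose all $m_i=0$ and $\tau>\lambda$. Then $\Lambda(t)\le\tau|t|^2/2$. Equality at some $t\ne0$ would force $t^\top\Sigma t=\tau|t|^2$, so (S) holds. For example, $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,11)$ has $\lambda=2$. Its transition is at $s_c=11$, with $K=\delta^{(3/2+o(1))/\delta}$. Any displacement of the two means from each other makes the transition first order.

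### The $\beta$-VAE

Weighting the KL term by $\beta$ [17] turns (1) into $\beta\,[D/(2\beta\sigma'^2)-R]$. All results apply with $s=\beta\sigma'^2$, the gain being multiplied by $\beta$.

## 5. Applicability

**Choice of hyperparameters.** For a finite dataset, $\lambda$ and $\kappa_3$ can be computed before training. If $\kappa_3>0$, there is an interval $\lambda<s<s_c$ in which collapse is stable but not optimal. Training that remains near collapse in this interval would not reveal the jump, so the theorem is compatible with the experiments of [1].

**Architectures.** The upper bounds on $\Gamma$, and stability for $s>s_*$, hold for every family of networks. The matching lower bounds use explicit encoders and decoders, which a fixed network need not represent.

## 6. Conclusions

The stability of collapse is determined by two numbers, the top eigenvalue and the tail width. When the eigenvalue dominates, third and fourth moments either force a jump or determine the slope of a continuous onset. When the tail dominates and (T) holds, a continuous onset is flatter than every power.

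Some cases remain open. We do not determine the borderline $\omega=0$, or the order for general data that violate (T). We give no formula for $s_c$ at a first-order transition. When the correction in Theorem 2 is negative but (S) fails, we do not decide whether a jump precedes the continuous onset.

## Appendix A. Posteriors close to the prior

Constants may depend on the data and on $n$. Norms $\|\cdot\|_p$ are taken in $L^p(\gamma)$. For functions of the data, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. Matrices carry the Frobenius norm.

### A.1 Coordinates

Let $\phi(z)\in\mathbb R^{2n}$ list the orthonormal functions $z_j$ and $(z_j^2-1)/\sqrt2$. Parametrize a diagonal Gaussian by the expectation $\theta$ of $\phi$. Its entries are $\mu_j$ and $w_j=(\mu_j^2+\sigma_j^2-1)/\sqrt2$. The divergence from $\gamma$ is

$$
k(\theta)=\tfrac12\sum_j\big[\sqrt2w_j-\log(1+\sqrt2w_j-\mu_j^2)\big]=\tfrac12|\theta|^2+k_3(\theta)+k_4(\theta)+O(|\theta|^5),
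$$

where

$$
k_3=-\frac{\sqrt2}6\sum_j(3\mu_j^2w_j+2w_j^3),\qquad k_4=\sum_j\Big(\frac{\mu_j^4}4+\mu_j^2w_j^2+\frac{w_j^4}2\Big).
$$

Put $V(\theta)=\int(\theta\cdot\phi)^2\phi\,d\gamma=-2\nabla k_3(\theta)$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the complement of the span of $1$ and the entries of $\phi$. It is bounded on $L^{16}(\gamma)$. Put $\rho(\theta)=\frac12\Pi(\theta\cdot\phi)^2$.

The density relative to $\gamma$ is $\ell_\theta=\exp(\xi\cdot\phi-\psi(\xi))$, with natural parameter $\xi=\theta+O(|\theta|^2)$. For small $\theta$, its first three derivatives in $\xi$ and its reciprocal are bounded by a polynomial in $z$ times $e^{C|\theta||z|^2}$. Hence there is $\eta_0>0$ such that $k(\theta)\le\eta_0$ implies $|\theta|\le C\sqrt{k(\theta)}$ and

$$
\ell_\theta=1+\theta\cdot\phi+\Pi\ell_\theta,\qquad\|\Pi\ell_\theta-\rho(\theta)\|_{16}\le C|\theta|^3,\qquad\|1/\ell_\theta\|_{16}\le C. \tag{A.1}
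$$

Call an encoder **$\eta$-weak** if $k(\theta(x))\le\eta$ for all $x$.

**Lemma 1.** *Suppose $X$ has moments of all orders. For every sufficiently small $\eta$, each $\eta$-weak encoder of rate $R\le R_0(\eta)$ satisfies*

$$
\frac{G(q)}{2\lambda}\le R+\frac43\kappa_3R^{3/2}+CR^2.
$$

*If $\kappa_3=0$, it also satisfies $G(q)/2\lambda\le R+(\omega+C\sqrt\eta)R^2$. Here $C$ does not depend on $\eta$. The lower bounds in Theorem 2(a),(b) and formula (4) hold as well.*

We prove this in the rest of the appendix, rescaling so that $\lambda=1$.

### A.2 A uniform expansion

Write $\theta=\theta(X)$ and decompose it as

$$
\theta=\theta_0+\zeta,\qquad\theta_0=MY,\qquad M=\mathbb E[\theta Y^\top],\qquad\mathbb E[\zeta Y^\top]=0 .
$$

Then $|\theta|\le C\sqrt\eta$ and $|M|^2+\|\zeta\|^2\le CR$. Also $\mathbb E|\theta_0|^j\le C_jR^{j/2}$ for all $j$.

Let $\mathcal E$ denote any term bounded by $C\sqrt\eta\,(R^2+\|\zeta\|^2)$ for $R\le R_0(\eta)$. The terms $C_\eta R^{5/2}$, $R^{3/2}\|\zeta\|$ and $\sqrt R(R+\|\zeta\|)^2$ are of this kind.

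**The rate.** Where $|\theta_0|\le\sqrt\eta$, expand $k-\frac12|\cdot|^2$ about $\theta_0$. Its Hessian is $O(\sqrt\eta)$ on the segment from $\theta_0$ to $\theta$, so

$$
\begin{aligned}k(\theta)={}&\tfrac12|\theta|^2+k_3(\theta_0)-\tfrac12V(\theta_0)\cdot\zeta+k_4(\theta_0)\\&+O\big(C_\eta|\theta_0|^5+|\theta_0|^3|\zeta|+\sqrt\eta|\zeta|^2\big).\end{aligned}
$$

This also holds where $|\theta_0|>\sqrt\eta$. There $|\theta|+|\zeta|\le C|\theta_0|$, so every term is at most $C_\eta|\theta_0|^5$. Taking expectations,

$$
R=\tfrac12|M|^2+\tfrac12\|\zeta\|^2+\mathbb Ek_3(\theta_0)-\tfrac12\langle V(\theta_0),\zeta\rangle+\mathbb Ek_4(\theta_0)+\mathcal E. \tag{A.2}
$$

In particular, for small $\eta$,

$$
-C(R^{3/2}+\|\zeta\|^2)\le|M|^2-2R\le CR^{3/2}. \tag{A.3}
$$

**The explained variance.** Put $a=\mathbb E[X\ell_\theta]$ and $b=\mathbb E\ell_\theta$. These are functions of $z$, and

$$
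G=\int\frac{|a|^2}b\,d\gamma=\int|a|^2\Big[1-(b-1)+\frac{(b-1)^2}b\Big]d\gamma. \tag{A.4}
$$

Either $|\theta|\le2|\theta_0|$ or $|\theta|\le2|\zeta|$. So (A.1) gives

$$
\|\Pi\ell_\theta-\rho(\theta_0)\|_{16}\le C\big(|\theta_0|^3+|\theta_0||\zeta|+\sqrt\eta|\zeta|\big).
$$

By Cauchy–Schwarz in the data variable,

$$
a=\mathbb E[X\theta^\top]\phi+\mathbb E[X\rho(\theta_0)]+e_a,\qquad b=1+\mathbb E\zeta\cdot\phi+\mathbb E\rho(\theta_0)+e_b .
$$

The remainders lie in the range of $\Pi$ and have $L^{16}$ norm $O(R^{3/2}+\sqrt\eta\|\zeta\|)$.

Define $(\mathcal C\zeta)(x)=\mathbb E[\langle x,X\rangle\zeta(X)]$. This operator preserves the functions orthogonal to $Y$. On them $0\le\mathcal C\le\lambda_2<1$, where $\lambda_2$ is the largest eigenvalue of $\Sigma$ below $1$, or $0$ if there is none. By orthogonality,

$$
\int|a|^2d\gamma=|M|^2+\langle\zeta,\mathcal C\zeta\rangle+\|\mathbb E[X\rho(\theta_0)]\|_2^2+\mathcal E .
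$$

Next put $a_0=\mathbb E[X\theta_0^\top]\phi$. Then $|a_0|^2=\mathbb E(\theta_0\cdot\phi)^2$ and $\|a_0\|_{16}\le C\sqrt R$. Both $a-a_0$ and $b-1$ have $L^{16}$ norm $O(R+\|\zeta\|)$. Therefore

$$
\int|a|^2(b-1)\,d\gamma=\mathbb EV(\theta_0)\cdot\mathbb E\zeta+2\|\mathbb E\rho(\theta_0)\|_2^2+\mathcal E .
$$

Jensen's inequality and (A.1) give $\|1/b\|_{16}\le C$. By Hölder's inequality, the last term of (A.4) is $O(R(R+\|\zeta\|)^2)=\mathcal E$.

With $\tilde V=V(\theta_0)-\mathbb EV(\theta_0)$, subtracting (A.2) yields

$$
\begin{aligned}\frac G2-R={}&-\mathbb Ek_3(\theta_0)-\tfrac12\langle\zeta,(I-\mathcal C)\zeta\rangle+\tfrac12\langle\tilde V,\zeta\rangle\\&+\tfrac12\|\mathbb E[X\rho(\theta_0)]\|_2^2-\|\mathbb E\rho(\theta_0)\|_2^2-\mathbb Ek_4(\theta_0)+\mathcal E.\end{aligned} \tag{A.5}
$$

### A.3 Upper bounds

Banach's theorem [18] says that a symmetric multilinear form on a real Euclidean space attains its norm on the diagonal. Hence $|\mathbb E\langle u,Y\rangle^2\langle u',Y\rangle|\le\kappa_3|u|^2|u'|$.

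Let $u_j,u_j'$ be the rows of $M$ belonging to $\mu_j,w_j$. Since $3x^2y+2y^3\le2(x^2+y^2)^{3/2}$ for $x,y\ge0$,

$$
-\mathbb Ek_3(\theta_0)\le\frac{\sqrt2}3\kappa_3\sum_j(|u_j|^2+|u'_j|^2)^{3/2}\le\frac{\sqrt2}3\kappa_3|M|^3. \tag{A.6}
$$

Equality holds when $u_1'$ is a direction of maximal skewness and all other rows vanish.

For small $\eta$, the other terms of (A.5) total at most $-c\|\zeta\|^2+CR\|\zeta\|+CR^2\le C'R^2$, with $c>0$. Together with (A.3), this proves the first bound of Lemma 1.

Now let $\kappa_3=0$. All third moments of $Y$ vanish, so $\mathbb Ek_3(\theta_0)=0$ and $\tilde V$ is orthogonal to $Y$. Put $\zeta_M=\frac12(I-\mathcal C)^{-1}\tilde V$ and

$$
\begin{aligned}Q(M)&=\tfrac18\langle\tilde V,(I-\mathcal C)^{-1}\tilde V\rangle+\tfrac12\|\mathbb E[X\rho(\theta_0)]\|_2^2-\|\mathbb E\rho(\theta_0)\|_2^2-\mathbb Ek_4(\theta_0),\\ \omega&=4\max_{|M|=1}Q(M).\end{aligned} \tag{A.7}
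$$

The function $Q$ is a quartic form on $\mathbb R^{2n\times d}$. Completing the square in (A.5) gives

$$
\frac G2-R=Q(M)-\tfrac12\big\langle\zeta-\zeta_M,(I-\mathcal C)(\zeta-\zeta_M)\big\rangle+\mathcal E .
$$

By (A.3), $Q(M)\le\omega R^2+\mathcal E$. Also $\|\zeta\|^2\le2\|\zeta-\zeta_M\|^2+CR^2$. For small $\eta$ the negative term absorbs the $\|\zeta-\zeta_M\|^2$ part of $\mathcal E$, which proves the second bound.

### A.4 Attainment

Choose $|M|=1$ attaining (A.6) if $\kappa_3>0$, and attaining (A.7) otherwise. In the first case set $\zeta_M=0$. In both cases $\zeta_M$ is a polynomial of degree at most two in $x$.

Take the encoder $tMY+t^2\zeta_M$, multiplied by a continuous cutoff of $\sqrt t\,|X|$ that equals $1$ on $[0,1]$ and vanishes beyond $2$. This encoder is $O(\sqrt t)$ uniformly, so it is $\eta$-weak for every $\eta$ once $t$ is small. The cutoff changes it by $O(t^{10})$ in $L^2$.

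Its rate is $t^2/2+O(t^3)$ and is continuous in $t$, so every small rate occurs. By (A.5), $G/2-R$ equals $\frac{\sqrt2}3\kappa_3t^3+O(t^4)$ in the first case and $\omega t^4/4+o(t^4)$ in the second. These are the required lower bounds.

### A.5 Evaluation for $d=1$

Here $M$ is a unit vector with entries $\mu_j,w_j$. Put

$$
S=\sum_j(\mu_j^2+w_j^2)^2\le1,\qquad W=\sum_j(12\mu_j^2w_j^2+6w_j^4)\in[0,6].
$$

The orthonormal Hermite polynomials satisfy

$$
H_1^2=1+\sqrt2H_2,\quad H_1H_2=\sqrt2H_1+\sqrt3H_3,\quad H_2^2=1+2\sqrt2H_2+\sqrt6H_4 .
$$

These identities give

$$
|V(M)|^2=2S+W,\qquad4\|\rho(M)\|_2^2=2-2S+W,\qquad k_4(M)=\frac S4+\frac W{24}.
$$

We have $\tilde V=(Y^2-1)V(M)$ and $(I-\mathcal C)^{-1}(Y^2-1)=Y^2-1+\langle X,(I-\Sigma)^+\chi\rangle$. The inner product of the latter function with $Y^2-1$ is $\kappa_4+2+A$. Hence

$$
\begin{aligned}4Q&=\Big(S+\frac W2\Big)(\kappa_4+2+A)+(A'-2)\Big(1-S+\frac W2\Big)-(\kappa_4+3)\Big(S+\frac W6\Big)\\&=A'-2+S(1+A-A')+\frac W6(2\kappa_4+3A+3A'-3).\end{aligned}
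$$

Since $\chi$ is orthogonal to the top eigenvector, $A\ge A'$. The maximum is therefore at $(S,W)=(1,0)$ or $(1,6)$. These values are attained by $\mu_1=1$ and $w_1=1$ respectively. This proves (4) and Lemma 1. ∎

## Appendix B. Posteriors far from the prior

We use the Gibbs inequality

$$
\int\varphi\,dq\le D_{\rm KL}(q\|\gamma)+\log\int e^\varphi d\gamma. \tag{B.1}
$$

For an encoder $q$, let $B=\{x:k(\theta(x))>\eta\}$. Let $q^\eta$ be the $\eta$-weak encoder obtained by replacing $q_x$ with $\gamma$ on $B$. Put $R_B=R(q)-R(q^\eta)$.

**Lemma 2.** *Suppose $\Lambda(t)\le C+v|t|^2/2$ for all $t$, with $v>0$. Let $c_0=3/2$ if $X$ is a finite Gaussian mixture, and $c_0=1$ otherwise. Fix $0<\eta\le\eta_0$, $c>0$ and $1<\alpha\le3$ with $c\alpha<c_0$. For small $R$ and $h=\log(1/R)$, every encoder of rate at most $R$ satisfies*

$$
G(q)\le G(q^\eta)+2v\Big(1-c\frac{\log h}h\Big)R_B+O(R^\alpha).
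$$

**Proof.** Constants may now depend on $\eta$, $c$ and $\alpha$. Choose $c'>c$ and $\alpha'>\alpha$ with $c'\alpha'<c_0$, and set

$$
s=v\Big(1-c'\frac{\log h}h\Big),\qquad L^2=2v\alpha'h,\qquad\epsilon=\mathbb P(B)\le\frac{R_B}\eta .
$$

It suffices to prove

$$
G(q)\le G(q^\eta)+2sR_B+O(\epsilon h^{-2}+R^\alpha), \tag{B.2}
$$

because $\epsilon h^{-2}$ is absorbed by the difference between $c'$ and $c$.

Integrating the hypothesis against a Gaussian in $t$ shows that $\mathbb Ee^{|X|^2/2v'}<\infty$ for all $v'>v$. Consequently

$$
\mathbb E(|X|-L)_+^2=O(R^\alpha),\qquad\mathbb E[\mathbf 1_B|X|^j]\le\epsilon h^j+R^3\quad(j=1,2). \tag{B.3}
$$

**Step 1: splitting the decoder.** Let $f$ be the projection of $\mathbb E[X\mid Z=z]$ onto the ball of radius $L$. By Jensen's inequality,

$$
G(q)-D(q,f)=\mathbb E\big(|\mathbb E[X\mid Z]|-L\big)_+^2=O(R^\alpha).
$$

Let $T=\{z:|f(z)|>h^{-3}\}$. Then $D(q,f)=D(q,f\mathbf 1_{T^c})+D(q,f\mathbf 1_T)$. The encoders $q$ and $q^\eta$ agree outside $B$, so

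$$
D(q,f\mathbf 1_{T^c})\le G(q^\eta)+\mathbb E\big[\mathbf 1_B(4h^{-3}|X|+h^{-6})\big]\le G(q^\eta)+O(\epsilon h^{-2}+R^3).
$$

If $D(q,f\mathbf 1_T)\le0$, then (B.2) follows. Assume from now on that it is positive.

**Step 2: data outside $B$ pay a penalty on $T$.** Let $\nu$ be the image under $f$ of $\gamma$ restricted to $T$, and let $|\nu|$ be its mass. Put $a'=\mathbb E[X\ell_\theta\mathbf 1_{B^c}]$ and $b'=\mathbb E[\ell_\theta\mathbf 1_{B^c}]$.

By (A.1) and $\mathbb EX=0$, we have $\|a'\|_{16}+\|b'-1\|_{16}\le C\sqrt R$. So the set $T_0=\{|a'|+|b'-1|>h^{-3}/8\}$ has $\gamma(T_0)\le Ch^{48}R^8$.

On $T\setminus T_0$ we have $2\langle a',f\rangle-b'|f|^2\le-|f|^2/2$. On $T\cap T_0$ this inequality fails by at most $2L|a'|+L^2$, whose integral there is at most $CL^2\gamma(T_0)^{1/2}\le R^3$. Hence

$$
D(q,f\mathbf 1_T)\le D_B-\frac12\int|u|^2d\nu+R^3, \tag{B.4}
$$

where

$$
D_B=\mathbb E\Big[\mathbf 1_B\int_T\big(2\langle X,f\rangle-|f|^2\big)\,dq_X\Big]\le\mathbb E[\mathbf 1_B|X|^2].
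$$

The left side of (B.4) is positive and $|u|>h^{-3}$ holds $\nu$-almost everywhere. By (B.3),

$$
|\nu|\le4h^8(\epsilon+R^3). \tag{B.5}
$$

**Step 3: the gain on $B$.** Put $J(x)=\int e^{(2\langle x,u\rangle-|u|^2)/2s}\,d\nu(u)$. By (B.1),

$$
D_B\le2sR_B+2s\,\mathbb E[\mathbf 1_B\log(1+J(X))]. \tag{B.6}
$$

Split $\nu=\nu_0+\nu_1$ according as $|u|\le\log h$ or not, and split $J=J_0+J_1$ accordingly. Then $\log(1+J)\le J_0+\log(1+J_1)$. By Cauchy–Schwarz, (B.5) and $\epsilon\le e^{-h}/\eta$,

$$
\mathbb E[\mathbf 1_BJ_0]\le|\nu|\sqrt\epsilon\,e^{C(\log h)^2}\le h^{-2}(\epsilon+R^3).
$$

Let $g(u)=\exp\big(\frac{|u|^2}{2s}(\frac vs-1)\big)$. The hypothesis gives $\mathbb Ee^{(2\langle X,u\rangle-|u|^2)/2s}\le Cg(u)$. We claim that

$$
\mathbb E[\mathbf 1_B\log(1+J_1)]\le\epsilon h^{-2}+Cp_h\int g\,d\nu_1, \tag{B.7}
$$

with $p_h=1$ in general and $p_h=h^{-1/2}\log h$ for finite Gaussian mixtures. The general case is just $\log(1+y)\le y$. Step 4 treats mixtures.

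Granting (B.7), note that

$$
\log g(u)=(c'+o(1))\frac{|u|^2}{2v}\cdot\frac{\log h}h .
$$

If $(\log h)^2<|u|^2\le h/\log h$, then $g\le C$. If $h/\log h<|u|^2\le L^2$, then $p_hg(u)/|u|^2\le h^{c'\alpha'-c_0+o(1)}$. In both ranges $p_hg(u)=o(|u|^2)$ uniformly. The penalty in (B.4) thus absorbs the last term of (B.7), and (B.2) follows from (B.6).

**Step 4: proof of (B.7) for mixtures.** We may assume $\nu_1\ne0$. Define

$$
U=\{x:J_1(x)\le h^{-2}\},\qquad U'=\{x:h^{-2}<J_1(x)\le h^4\}.
$$

Using $\log(1+y)\le\sqrt y$ for $y>h^4$,

$$
\log(1+J_1)\le h^{-2}+J_1(\mathbf 1_{U'}+h^{-2}).
$$

By Fubini's theorem, it suffices to show that $U'$ has probability $O(p_h)$ under each component $\mathcal N(m_i,\Sigma_i)$ tilted by $e^{\langle x,u\rangle/s}$, uniformly in $|u|\le L$.

The function $\log J_1$ is convex, and (B.5) gives $J_1(m_i)\le|\nu|e^{|m_i|^2/2s}\le e^{-h/2}$. Set $r=12\log h/h$ and $x'=m_i+(1-r)(x-m_i)$. Whenever $J_1(x)\le h^4$,

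$$
\log J_1(x')\le4\log h-rh/2=-2\log h .
$$

Therefore $\mathbf 1_{U'}(x)\le\mathbf 1_U(x')-\mathbf 1_U(x)$ for every $x$.

Under the tilted component, $x=m_i+\Sigma_i^{1/2}\Xi$ with $\Xi\sim\mathcal N(\Sigma_i^{1/2}u/s,I)$. Passing to $x'$ replaces $\Xi$ by $(1-r)\Xi$. By Pinsker's inequality, the total variation distance between these two Gaussian laws is at most $Cr(1+|u|)=O(p_h)$. This proves (B.7). ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Two codes

**Linear code.** Take $\mu_1=tY_1$ and $\sigma_1^2=1-t^2$, with the prior in the other coordinates. Decode by $\sqrt\lambda\,tz_1$ times the corresponding top eigenvector. Then $R=-\frac12\log(1-t^2)$ and $D=\lambda t^2$, so

$$
\Gamma(R)\ge\lambda(1-e^{-2R}). \tag{C.1}
$$

**Tail code.** Let $e$ be a unit vector and $t$ large, and suppose $\epsilon=\mathbb P(\langle e,X\rangle>t)>0$. On this event set $\sigma_1=\epsilon/(2t^2\sqrt{\log t})$. Leave all other parameters at their prior values. Decode by $f(z)=te\,\mathbf 1\{|z_1|\le\epsilon/t^2\}$.

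On the event, the decoder outputs $te$ with probability at least $1-2t^{-2}$, and then gains at least $t^2$. Off the event, it outputs $te$ with probability at most $\epsilon/t^2$, and then loses at most $2t|X|+t^2$. Hence

$$
D\ge\epsilon(t^2-4),\qquad R=\epsilon\big[\log(1/\epsilon)+2\log t+O(\log\log t)\big]. \tag{C.2}
$$

Since $\epsilon\le\lambda/t^2$, the rate tends to zero as $t\to\infty$.

### C.2 Proof of Theorem 1

By (C.1), the limit superior is at least $\lambda$.

Let $0<v<v'<\tau$. Choose finitely many unit vectors with $\max_e\langle e,x\rangle\ge\varrho|x|$ for all $x$, where $\varrho^2>v/v'$ and $\varrho>0$. At least one of them satisfies $\mathbb P(\langle e,X\rangle>t)\ge e^{-t^2/2v}$ for arbitrarily large $t$. Otherwise a union bound would give $\mathbb Ee^{|X|^2/2v'}<\infty$. Along these $t$, (C.2) gives $D/2R\ge v-o(1)$. So the limit superior is at least $\tau$, also when $\tau=\infty$.

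For the upper bound, let $v>s_*$ and fix a small $\eta$. Lemma 2 applies with $c=1/4$ and $\alpha=3$. Lemma 1 gives $G(q^\eta)\le2vR(q^\eta)$ at small rates. Hence $\Gamma(R)\le2vR+O(R^3)$. The stability statements follow from (1). ∎

**Closeness in $L^2$.** For both codes, $(\mu,\sigma)\to(0,1)$ in $L^2$ of the data and $f\to0$ in $L^2(\gamma)$. Conversely, suppose $(\mu,\sigma)\to(0,1)$ in probability. Then

$$
\mathbb E\big|\mathbb E[X\mid Z]\big|\le\mathbb E\big[|X|\,\|\ell_\theta-1\|_1\big]\to0,
$$

and $G\to0$ by uniform integrability. If $\mathcal L\ge\mathcal L_0$ along the sequence, then $R\le G/2s\to0$. So the $L^2$ notion of stability has the same threshold.

### C.3 Proof of Theorem 2

For (a) and (b), only the upper bounds remain. Apply Lemma 2 with $v=\lambda$, $c=1/4$ and $\alpha=3$, and write $R'=R(q^\eta)\le R$. Adding the first bound of Lemma 1 proves (a). If $\kappa_3=0$, the second bound gives

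$$
\frac{G(q)}{2\lambda}\le R'+(\omega+C\sqrt\eta)R'^2+\Big(1-\frac{\log h}{4h}\Big)(R-R')+O(R^3).
$$

For small $R$, the right side increases with $R'\in[0,R]$. It is therefore at most $R+(\omega+C\sqrt\eta)R^2+O(R^3)$. Letting $R\to0$ and then $\eta\to0$ proves (b).

For (c), apply Lemma 2 with $v=\tau$, any $0<c<c_0$, and $\alpha>1$ close to $1$. Since $\lambda<\tau$, Lemma 1 gives $G(q^\eta)\le2\tau(1-c\log h/h)R'$ for small $R$. This proves both upper bounds.

For a mixture, choose $i$ and a unit vector $e$ with $\Sigma_ie=\tau e$. By (T), $\langle e,m_i\rangle=0$. The Chernoff bound and the Gaussian tail of component $i$ give

$$
\frac{t^2}{2\tau}-O(1)\le\log\frac1\epsilon\le\frac{t^2}{2\tau}+\log t+O(1).
$$

The tail code therefore has $h\sim t^2/2\tau$ and

$$
\frac D{2\tau R}\ge\frac{t^2-4}{t^2+2\tau(3+o(1))\log t}=1-\Big(\frac32+o(1)\Big)\frac{\log h}h .
$$

Its rate is continuous in $t$ for large $t$, so every small rate occurs. ∎

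## Appendix D. Proof of Theorem 3

Theorem 1 and $\Gamma\le\operatorname{tr}\Sigma$ give $s_*\le s_c<\infty$.

**(a)** Suppose $s_*<s_1<s_c$. By Theorem 1, there is $R_0>0$ with $\Gamma(R)\le2s_1R$ for $R\le R_0$. For $s_1<s<s_c$, every model that beats collapse has rate above $R_0$. Hence $\Delta\ge R_0$.

In the first two listed cases, Theorem 2 gives $\Gamma(R)>2\lambda R$ for small $R$, so $s_c>s_*$.

A mixture that violates (T) has $s_*=\tau$. It also has a component $i$ and a unit vector $e$ with $\Sigma_ie=\tau e$ and $m=\langle e,m_i\rangle>0$. Then $\log(1/\epsilon)\le(t-m)^2/2\tau+O(\log t)$. By (C.2), $D>2\tau R$ for large $t$, so again $s_c>s_*$.

**(b)** Part (a) gives $\kappa_3=0$ and $\omega\le0$. Suppose $\omega<0$. Choosing $R=\delta/(2|\omega|)$ in Theorem 2(b) gives $F\ge(1-o(1))\delta^2/(4|\omega|)$.

Since $\Delta=0$, we have $K=K(s)\to0$. Applying Theorem 2(b) along the maximizing sequence that defines $K$ gives

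$$
F\le\delta K-(|\omega|+o(1))K^2 .
$$

These two bounds force $K/\delta\to1/(2|\omega|)$, and then $F\sim\delta^2/(4|\omega|)$.

**(c)** Put $h=\log(1/K)$, which tends to infinity, and let $c_0$ be as in Lemma 2. By Theorem 2(c),

$$
0<F\le K\Big[\delta-(c_0-o(1))\frac{\log h}h\Big].
$$

So $h/\log h\ge(c_0-o(1))/\delta$, which implies $h\ge(c_0-o(1))\delta^{-1}\log(1/\delta)$. Together with (3), this gives the upper bounds.

For a mixture, take $R=\delta^{c/\delta}$ with any $c>3/2$. Theorem 2(c) gives

$$
F\ge R\,\delta\Big(1-\frac3{2c}-o(1)\Big).
$$

Letting $c\downarrow3/2$ and using (3) gives the matching lower bounds for $F$ and $K$.

**(d)** Set $s=s_*$. For a measure $\nu$ of mass at most one, put $J_\nu(x)=\int e^{(2\langle x,u\rangle-|u|^2)/2s}d\nu(u)$. Condition (S) gives $\mathbb EJ_\nu(X)\le1$. If $\nu$ is the image of $\gamma$ under $f$, then (B.1) gives

$$
\mathcal L(q,f)-\mathcal L_0\le\mathbb E\log J_\nu(X)\le0. \tag{D.1}
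$$

Hence $s_c=s_*$.

Suppose $\Delta>0$. Nearly optimal models at variances increasing to $s$ give encoders $q_j$ with $R(q_j)\to\Delta$ and $G(q_j)\to2s\Delta$. Let $f_j$ be their optimal decoders and $\nu_j$ the corresponding images of $\gamma$.

By (D.1), $\mathbb E\log J_{\nu_j}\to0$. Since $\mathbb EJ_{\nu_j}\le1$, the nonnegative variables $J_{\nu_j}-1-\log J_{\nu_j}$ tend to zero in mean. Thus $J_{\nu_j}(X)\to1$ in probability.

Pass to a subsequence along which $\nu_j$ converges vaguely to some $\nu$. For fixed $x$ the kernel is continuous in $u$ and vanishes at infinity, so $J_{\nu_j}\to J_\nu$ pointwise. Therefore $J_\nu(X)=1$ almost surely.

We claim that $\nu$ is the unit mass at $0$. If the inequality in (S) is strict, this follows from

$$
1=\mathbb EJ_\nu=\int e^{\Lambda(u/s)-|u|^2/2s}\,d\nu(u),
$$

whose integrand is below $1$ for $u\ne0$. If $X$ has a density, analyticity gives $J_\nu\equiv1$. This says $\nu*\mathcal N(0,sI)=\mathcal N(0,sI)$, and the claim follows by Fourier transform.

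Thus, for each $\varepsilon>0$, the sets $T_j=\{|f_j|>\varepsilon\}$ satisfy $\gamma(T_j)\to0$. Applying (B.1) to a multiple of $\mathbf 1_{T_j}$ gives

$$
\mathbb P(Z_j\in T_j)\le\frac{R(q_j)+\log2}{\log(1/\gamma(T_j))}\to0 .
$$

By Jensen's inequality, $G(q_j)\le\varepsilon^2+\mathbb E[|X|^2\mathbf 1\{Z_j\in T_j\}]$, and the right side tends to $\varepsilon^2$. Hence $G(q_j)\to0$, contradicting $\Delta>0$.

Finally, let $\tau\le\lambda=1$ and $d=1$, with top unit eigenvector $e$. Part (b) gives $\kappa_3=0$. At $u=te+\frac12t^2(I-\Sigma)^+\chi$, the cumulant expansion is

$$
\Lambda(u)-\tfrac12|u|^2=\frac{\kappa_4+3A}{24}\,t^4+O(t^5).
$$

So (S) implies $\kappa_4+3A\le0$. Since $\kappa_4\ge-2$, we get $A\le2/3$. Since $A'\le A$, the maximum in (4) is zero. Therefore $\omega=A-1\le-1/3$. ∎
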